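# BOUNDS ON THE NUMBER OF PRINCIPAL PIVOTS FOR NONLINEAR MONOTONE COMPLEMENTARITY PROBLEMS AND CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bard-type method for a complementarity problem with $n$ pairs of variables sets one variable of each pair to zero, solves the resulting equations, and exchanges a pair whose other variable came out negative. We give deterministic rules of this type for nonlinear monotone maps. They see the map only through the solutions of the systems they have visited.

If the map is strictly monotone and all these systems are solvable, one rule finds the exact solution in $O(n^3\log(2+1/\gamma+\log\kappa))$ pivots. Here $\kappa$ is the ratio of the largest to the smallest positive entry of the solution, and $\gamma$ is a relative margin of monotonicity. This rule does exponential work between pivots. If the map has a known strong monotonicity modulus $\mu$ and a known Lipschitz constant $L$, a second rule needs $O(n^3\log(2nL/\mu))$ pivots and polynomially many further operations, however degenerate the solution is.

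Conversely, every deterministic rule with this information makes $\Omega(n^3/\log n)$ pivots on some smooth strongly convex program with $\gamma\ge 1/4$ and $\log\kappa\le n^2$. For such problems the first bound is therefore optimal within a factor $O(\log^2 n)$. The upper bounds also hold for active set methods on differentiable strongly convex programs with linear constraints, under linear independence assumptions.

AMS (MOS) Classification: 90C33, 90C25, 90C60

Key Words: Complementarity, monotonicity, principal pivoting, active set methods, complexity

## SIGNIFICANCE AND EXPLANATION

An old way of handling inequalities is to guess which of them hold as equations, solve, and correct one visible error in the guess. There are $2^n$ guesses, and classical correction rules can try exponentially many. For strongly monotone Lipschitz problems, linear or not, we show that roughly $n^3$ corrections suffice, up to a logarithm of the dimension and the condition number. The method uses the bound that each wrong guess places on the solution.

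## 1. The Monotone Complementarity Problem

Our upper bounds come from one fact about the problem of finding $u=(z,w)\in R^{2n}$ with

$$w=F(z)\ge 0,\qquad z\ge 0,\qquad zw=0, \tag{1.1}$$

where $F:R^n\to R^n$ is monotone, that is, $(z-z')(F(z)-F(z'))\ge0$ for all $z,z'$. To state it we need some terms. We write $\|\cdot\|$ for the Euclidean norm and $|u|$ for the vector of absolute values. Logarithms are natural unless a base is shown.

A *basic point* for a set $B\subseteq\{1,\dots,n\}$ is a vector $u=(z,w)$ with $w=F(z)$ and

$$z_i=0\quad (i\notin B),\qquad w_i=0\quad (i\in B). \tag{1.2}$$

Throughout this section we assume that every $B$ has a basic point. This is true, for example, when $F$ is continuous and strongly monotone. If there are several, we fix one.

The variables in (1.2) are *nonbasic* and the others are *basic*. The values of the basic variables form the vector $y=z+w$. An index $i$ is *violated* if $y_i<0$, so a basic point without violated indices solves (1.1).

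A *pivot* replaces $B$ by $B\triangle\{i\}$ for a violated index $i$. A *rule* chooses $i$ as a function of the sets and basic points visited so far, and stops when no index is violated. It may not evaluate $F$ elsewhere. Methods that pivot in this way are said to be of Bard type [1,20]. All bounds below hold from any starting set.

Put $[u,u']=zw'+z'w$. For basic points $u,u'$ of $B,B'$ we have

$$[u,u']=\sum_{i\in B\triangle B'}y_iy'_i=-(z-z')(w-w')\le 0. \tag{1.3}$$

In particular $[\bar u,u]\le0$ for every solution $\bar u$. This is the inequality $\bar zw+z\bar w\le zw$ from which Mangasarian and McLinden [9] derive their bounds. We apply it at points that are complementary but infeasible.

**1.1 Theorem** Let $F$ be monotone and let $p\in R^{2n}$ be nonnegative. At most $n$ pivots, each selected by a ratio test, lead to a basic point $u$ with

$$[p,u]\ge 0 .$$

**Proof** Start with $v=p$ and $U=\{1,\dots,n\}$. Let $u$ be the current basic point. Let $\beta_i$ and $\nu_i$ be the entries of $v$ in the positions of the $i$th basic and nonbasic variables. If no index of $U$ is violated, stop. Otherwise let $r$ attain

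$$t=\min\{\beta_i/(-y_i)\mid i\in U,\ y_i<0\}.$$

Replace $v$ by $v+tu$, pivot on $r$, delete $r$ from $U$, and repeat. We call this procedure a *sweep*. It makes at most $n$ pivots.

The ratio test keeps $\beta_i,\nu_i\ge0$ for $i\in U$, so every $t$ is nonnegative. When $r$ leaves $U$, the entry of $v$ that has just reached zero becomes nonbasic, and it never changes again. Hence $\nu_i=0$ for $i\notin U$. At the final point $u$, therefore,

$$[v,u]=\sum_{i\in U}\nu_iy_i\ge0 .$$

Also $v=p+\sum_jt_ju^j$, where $t_j\ge0$ and the $u^j$ are basic points. By (1.3),

$$[p,u]=[v,u]-\sum_jt_j[u^j,u]\ge0. \qquad\square$$

Thus a sweep finds a bound that weakly separates any nonnegative guess $p$ from the solution set. The ratio test on an auxiliary vector is in the tradition of Lemke [7]. Combining points that are individually infeasible is the device behind the distributed constraint qualification of [9].

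If $F$ is strictly monotone and $p$ is the solution, the sweep ends at the solution. This recovers, for these maps, the existence of a path of length at most $n$ shown by Stickney and Watson [15]. Theorem 1.1 adds that a sweep with a wrong $p$ is still informative.

Our standing assumption makes (1.1) solvable. Indeed, by induction on $k$, any choice of $B\setminus\{1,\dots,k\}$ can be completed so that no index $i\le k$ is violated. Take the two completions for $k-1$, one containing $k$ and one not. If $k$ were violated in both, the sum in (1.3) would be positive.

Now let $F$ be strictly monotone, with unique solution $\bar u$. Then $[\bar u,u]<0$ for every basic point $u$ that has a violated index. We may suppose that such a point exists, so that $\bar u\ne0$. Define

$$\kappa=\frac{\text{largest entry of }\bar u}{\text{smallest positive entry of }\bar u},\qquad
\gamma=\min_u\frac{-[\bar u,u]}{[\bar u,|u|]}\in(0,1], \tag{1.4}$$

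where the minimum is over the basic points with a violated index.

The number $\gamma$ measures cancellation in the sum (1.3). It equals 1 if each $F_i$ depends only on $z_i$. If $F$ is strongly monotone with modulus $\mu$ and Lipschitz with constant $L$, then $\gamma\ge\mu/L$, because

$$[\bar u,|u|]=\sum_i|z_i-\bar z_i|\,|w_i-\bar w_i|\le L\|z-\bar z\|^2\le-(L/\mu)[\bar u,u].$$

**1.2 Theorem** (Exact solution of strictly monotone problems) Let $F$ be strictly monotone, with a basic point for every $B$. There is a deterministic rule, requiring no knowledge of $\gamma$ or $\kappa$, that reaches the solution in

$$O\big(n^3\log(2+1/\gamma+\log\kappa)\big)$$

pivots.

**Proof** We use the centerpoint theorem [13]. The convex hull of a finite nonempty set $S\subset R^d$ contains a point $p$ such that every closed halfspace containing $p$ contains at least $|S|/(d+1)$ points of $S$.

The rule runs in rounds with parameters $m=2,4,16,256,\dots$, each the square of the last. A round starts with the set $S$ of all vectors in $R^{2n}$ whose entries lie in

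$$\{0\}\cup\{(1+1/m)^j\mid j=0,1,\dots,m^2\}.$$

While $S$ is nonempty, take a centerpoint $p$ of $S$ and sweep from the current basic point. If the sweep ends at a point $u$ that is not the solution, delete from $S$ every $v$ with $[v,u]\ge0$.

By Theorem 1.1 the deleted halfspace contains $p$, so at least a fraction $1/(2n+1)$ of $S$ is deleted. Initially $|S|=(m^2+2)^{2n}$. A round therefore takes $O(n^2\log m)$ sweeps and $O(n^3\log m)$ pivots.

Suppose that $m>M:=\max\{1/\gamma,\log_2\kappa\}$. Let $c\bar u$ be the multiple of $\bar u$ whose smallest positive entry is 1. Its largest entry is $\kappa\le2^m\le(1+1/m)^{m^2}$. Rounding its positive entries upward gives a member $\bar v$ of the initial set $S$ with $0\le\bar v-c\bar u\le c\bar u/m$. For every basic point $u$ with a violated index,

$$[\bar v,u]\le c[\bar u,u]+\frac cm[\bar u,|u|]\le c\Big(\frac1m-\gamma\Big)[\bar u,|u|]<0 .$$

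So $\bar v$ is never deleted, and this round must end at the solution.

The first parameter exceeding $M$ is at most $\max\{2,M^2\}$. Since $\log m$ doubles from round to round, the bound follows. $\square$

The dependence on $\kappa$ is doubly logarithmic, and strict complementarity is not required. We show in Section 2 that the factor $n^3$ is essentially necessary.

Murty's least-index rule [11] is finite for linear problems with a P-matrix, and Habetler and Kostreva [5] carried it over to nonlinear P-functions. It can take exponentially many pivots even for symmetric positive definite matrices [2]. Linear bounds are known under sign conditions on $F$ [3,16], and randomized subexponential methods are known for convex minimization [4]. Kelner and Spielman [6] give a randomized polynomial pivoting algorithm for linear programming.

For nondegenerate problems, the signs of the basic variables form a unique sink orientation of the cube. Finding the sink of a general orientation of this kind takes superpolynomially many queries [22].

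We know of no earlier bound for Bard-type methods on general nonlinear monotone maps that is polynomial in $n$ and in logarithms of condition numbers. When $F$ is affine and given explicitly, one can solve (1.1) by other means and then follow a short path. Cutting plane methods [8] apply to nonlinear maps, but they evaluate $F$ at points of their own choosing. Neither course is open to a rule as defined here.

The rule of Theorem 1.2 works with an exponentially large set. To obtain efficient rules we use the following form of Vaidya's theorem [19].

> Given $d\ge2$ and $0<\rho<1$, a deterministic procedure proposes $O(d\log(d/\rho))$ points $p\in R^d$ and receives a nonzero vector $a$ for each. At the end, no ball of radius $\rho$ in $[0,1]^d$ satisfies all the inequalities $a(x-p)\le0$. The procedure uses $O(d^4\log(d/\rho))$ operations.

Operations are counted in real arithmetic, and the computation of basic points is not included.

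**1.3 Theorem** (Distributed approximate solutions) Let $F$ be monotone, with a basic point for every $B$, and let $0<\varepsilon<1$. There is a deterministic rule that uses $O(n^2\log(2n/\varepsilon))$ pivots and $O(n^4\log(2n/\varepsilon))$ operations, and either reaches a solution or visits basic points $u^j$ with the following properties.

(a) For some weights $\alpha_j\ge0$ with sum 1, every entry of $\sum_j\alpha_ju^j/\|u^j\|$ is at least $-\varepsilon$.

(b) With $R_0=\max_j\|u^j\|$, some convex combination $(\hat z,\hat w)$ of the $u^j$ has all entries at least $-\varepsilon R_0$, and

$$F(z)(\hat z-z)\le\varepsilon R_0\|z\|_1\qquad\text{for all }z\ge0 .$$

**Proof** Run Vaidya's procedure with $d=2n$ and $\rho=\varepsilon/(8n)$. Answer a point outside the cube with the outer normal of a violated facet. Answer a point $p^j$ in the cube by sweeping to a basic point $u^j$ and returning the linear function $[\,\cdot\,,u^j]$. We may assume that no solution is reached, so $u^j\ne0$.

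Suppose that some $q\ge0$ with $\|q\|_1=1$ has $[q,u^j]<-\varepsilon\|u^j\|$ for all $j$. The ball of radius $\rho$ about $q/2+\rho(1,\dots,1)$ lies in the cube. Each of its points $x$ is within distance $\rho(\sqrt{2n}+1)<\varepsilon/2$ of $q/2$. Hence $[x,u^j]<0\le[p^j,u^j]$ for all $j$, contrary to Vaidya's theorem. So no such $q$ exists, and the minimax theorem gives (a).

For (b), take weights proportional to $\alpha_j/\|u^j\|$. These numbers have sum at least $1/R_0$, which gives the bound on the entries. For $w=F(z)$, monotonicity gives $z^jw+zw^j\le zw$. Averaging, we obtain $w(\hat z-z)\le-z\hat w\le\varepsilon R_0\|z\|_1$. $\square$

The weights can be found by linear programming. They form an accuracy certificate in the sense of [12], supported here on basic points. To obtain an exact solution we fix one variable at a time, as Tardos [17] does for linear programs.

**1.4 Theorem** (A bound independent of degeneracy) Let $F$ be strongly monotone with known modulus $\mu$ and Lipschitz with known constant $L$. There is a deterministic rule that reaches the exact solution in $O(n^3\log(2nL/\mu))$ pivots and $O(n^5\log(2nL/\mu))$ operations.

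**Proof** Put $\chi=L/\mu$. After dividing $w$ by $L$ we may assume $L=1$. Then every basic point satisfies

$$\|u-\bar u\|^2\le2\|z-\bar z\|^2\le-2\chi[\bar u,u]. \tag{1.5}$$

The rule keeps a set $U$ of unsettled indices, initially all of them, and pivots only in $U$. For each settled index, the basic variable is known to be positive at $\bar u$. Its complement then vanishes at $\bar u$ and at every later basic point. Settled indices therefore contribute nothing to (1.3) or to $[\bar u,u]$. Write $u_U$ for the restriction of $u$ to the pairs in $U$, and $y_U^-$ for the negative part of $y_U$.

We have $[\bar u,u]=\sum_{i\in U}\bar\nu_iy_i$, where $\bar\nu_i\ge0$ is the value at $\bar u$ of the $i$th nonbasic variable. The $\bar\nu_i$ are entries of $\bar u-u$. Thus $-[\bar u,u]\le\|u-\bar u\|\,\|y_U^-\|$, and (1.5) gives

$$\|u-\bar u\|\le2\chi\|y_U^-\|. \tag{1.6}$$

If $y_U\ge0$, then $u=\bar u$. If

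$$y_i>2\chi\|y_U^-\|\qquad\text{for some }i\in U, \tag{1.7}$$

then (1.6) shows that the $i$th basic variable is positive at $\bar u$, and we settle $i$.

A *phase* applies the rule of Theorem 1.3 to the vectors $u_U$, with $\varepsilon=1/(32n^2\chi^3)$. This is legitimate because the proof of part (a) uses only the zero pattern (1.2) and the inequality $[u,u']\le0$. The phase is interrupted as soon as the current point satisfies $y_U\ge0$ or (1.7).

Suppose that a phase is not interrupted. By Theorem 1.3(a), it visits a point with

$$[\bar u,u]=[\bar u_U,u_U]\ge-\varepsilon\|\bar u_U\|_1\|u_U\|.$$

Put $x=\|u_U-\bar u_U\|/\|u_U\|$. Since $\bar u$ has at most $n$ nonzero entries, $\|\bar u_U\|_1\le\sqrt n(1+x)\|u_U\|$. By (1.5),

$$x^2\le2\chi\varepsilon\sqrt n\,(1+x)\le\frac{1+x}{16n\chi^2}.$$

Hence $x<1$, and then $x^2<1/(8n\chi^2)$. As $\bar u\ge0$, we get

$$2\chi\|y_U^-\|\le2\chi x\|u_U\|<\|u_U\|/\sqrt n\le\max_{i\in U}|y_i|.$$

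The entry attaining this maximum cannot be negative, so (1.7) holds. This is a contradiction.

Every phase therefore reaches the solution or settles an index. If $U$ becomes empty, (1.6) gives $u=\bar u$. So there are at most $n$ phases. $\square$

The bound does not change when a constant is added to $F$. In particular, for $F(z)=Mz+q$ with $M$ positive definite, it does not depend on $q$.

## 2. Bounds on the Number of Pivots for Convex Programs

Consider the feasible program

$$\min_x f(x)\qquad\text{s.t. }\ w=b-Ax\ge0, \tag{2.1}$$

where $A$ has $n$ rows and $f:R^d\to R$ is differentiable and strongly convex. Assume that the rows active at the solution $\bar x$ are linearly independent. Let $\bar u=(\bar z,\bar w)$ consist of the optimal multipliers and slacks.

To each working set $B$ we assign one vector $u=(z,w)$, with $z_i=0$ for $i\notin B$, as follows.

(i) If $A_Bx=b_B$ is consistent, let $x$ minimize $f$ subject to these equations. Take $w=b-Ax$ and multipliers $z$ with $\nabla f(x)+A^Tz=0$.

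(ii) Otherwise take $w=0$ and a certificate of inconsistency $z$, with $A^Tz=0$ and $bz<0$.

These vectors have the zero pattern (1.2). A pivot either adds a violated constraint to $B$ or drops a constraint with $z_i<0$.

**2.1 Lemma** Any two of these vectors satisfy $[u,u']\le0$. If $u$ has a violated index, then $[\bar u,u]<0$. If it has none, then it is of type (i) and $x=\bar x$.

**Proof** For two vectors of type (i),

$$-[u,u']=(z-z')(w-w')=(x-x')(\nabla f(x)-\nabla f(x'))\ge0,$$

with equality only if $x=x'$. If $u$ is of type (ii) and $u'$ is of type (i), then $[u,u']=z(b-Ax')=bz<0$. For two vectors of type (ii), $[u,u']=0$.

The same computations apply with $u'=\bar u$. So $[\bar u,u]\ge0$ forces $u$ to be of type (i) with $x=\bar x$. In that case $B$ consists of active rows, and their independence gives $u=\bar u$. Both remaining assertions follow. $\square$

**2.2 Theorem** (Active set methods) Let (2.1) satisfy the assumptions above.

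(a) A deterministic rule solves (2.1) exactly with $O(n^3\log(2+1/\gamma+\log\kappa))$ changes of the working set, where $\gamma$ and $\kappa$ are defined by (1.4) for the assigned vectors.

(b) Suppose also that $A$ has full row rank, that $f$ has known modulus $\mu$, and that $\nabla f$ has known Lipschitz constant $L$. Let $\chi$ be $L/\mu$ times the condition number of $AA^T$. Then a deterministic rule needs $O(n^3\log(2n\chi))$ changes and $O(n^5\log(2n\chi))$ further operations, given the extreme eigenvalues of $AA^T$.

**Proof** Lemma 2.1 supplies everything that the proofs of Theorems 1.1 and 1.2 use. This gives (a).

For (b), the assigned vectors are the basic points of

$$F(z)=b-A(\nabla f)^{-1}(-A^Tz).$$

The map $(\nabla f)^{-1}$ is the gradient of the conjugate of $f$. It is strongly monotone with modulus $1/L$ and Lipschitz with constant $1/\mu$. So $F$ has modulus $\lambda_{\min}(AA^T)/L$ and Lipschitz constant $\lambda_{\max}(AA^T)/\mu$. Apply Theorem 1.4. $\square$

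We turn to the lower bound. It already holds for minimizing $f(z)$ subject to $z\ge0$, which is (1.1) with $F=\nabla f$. We shall invent basic points while the rule runs and fit a function to them afterwards. The fitting is done by convex interpolation, as in [18], with extra points added to control $\gamma$.

**2.3 Lemma** Let $u^0,\dots,u^J\in R^{2n}$ satisfy $z^j_iw^j_i=0$ for all $i,j$, and let $\bar u:=u^J\ge0$. Let $f^0,\dots,f^J$ be numbers such that

$$w^kz^j<f^j-f^k<-w^jz^k\qquad(j<k). \tag{2.2}$$

Suppose that (2.2) remains true when $u^J$ is replaced by any $\bar u+\Delta$ with $|\Delta|\le\bar u/2$. Then there is a strongly convex $f$ on $R^n$, with Lipschitz gradient, such that $f(z^j)=f^j$ and $\nabla f(z^j)=w^j$ for all $j$, and such that every basic point $u$ of $\nabla f$ satisfies

$$-[\bar u,u]\ge\tfrac14[\bar u,|u|].$$

**Proof** For $0\le\varepsilon<1$ introduce coordinates $(a,g)$ by

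$$z=a+\varepsilon g,\qquad w=g+\varepsilon a .$$

Associate with $u^j$ the triple $(a^j,g^j,\phi^j)$, where

$$\phi^j=\frac{f^j-\frac\varepsilon2\|z^j\|^2}{1-\varepsilon^2}-\frac\varepsilon2\|g^j\|^2 .$$

Enlarge the last triple to the compact family

$$(a^J+\Delta'_z,\ g^J+\Delta'_w,\ \phi^J+g^J\Delta'_z),\qquad \Delta'=\frac{\Delta}{1-\varepsilon^2},\quad|\Delta|\le\bar u/2 .$$

We claim that for some $\varepsilon>0$ any two triples satisfy

$$\tilde\phi\ge\phi+g(\tilde a-a). \tag{2.3}$$

Within the last family equality holds, because $\bar z$ and $\bar w$ have disjoint supports. For all other pairs of distinct triples, the hypothesis says that (2.3) is strict at $\varepsilon=0$. The claim follows by compactness. Fix such an $\varepsilon$.

Let $\psi(x)$ be the maximum of $\phi+g(x-a)$ over all triples. By (2.3), $\psi(a)=\phi$ and $g\in\partial\psi(a)$ for each triple. The Moreau envelope [10]

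$$\psi_\varepsilon(z)=\min_x\{\psi(x)+\|z-x\|^2/(2\varepsilon)\}$$

is convex with Lipschitz gradient. We have $g=\nabla\psi_\varepsilon(z)$ exactly when $g\in\partial\psi(z-\varepsilon g)$, and then $\psi_\varepsilon(z)=\psi(z-\varepsilon g)+\frac\varepsilon2\|g\|^2$. Put

$$f(z)=(1-\varepsilon^2)\psi_\varepsilon(z)+\tfrac\varepsilon2\|z\|^2 .$$

Then $w=\nabla f(z)$ exactly when the corresponding $(a,g)$ satisfies $g\in\partial\psi(a)$. Hence $f$ has the required values and gradients.

Let $u$ be a basic point of $\nabla f$, and write $\delta=u-\bar u$. Monotonicity of $\partial\psi$, applied to $u$ and a member of the last family, gives

$$(\delta_z-\varepsilon\delta_w-\Delta_z)(\delta_w-\varepsilon\delta_z-\Delta_w)\ge0 .$$

Since $\delta_z\delta_w=-[\bar u,u]$ and $\Delta_z\Delta_w=[\Delta,\bar u]=0$, this reads

$$-(1+\varepsilon^2)[\bar u,u]\ge[\Delta,u]+\varepsilon\big(\|\delta\|^2-\Delta_z\delta_z-\Delta_w\delta_w\big).$$

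Choose $(\Delta_z)_i=\frac12\bar z_i\,\mathrm{sign}\,w_i$ and $(\Delta_w)_i=\frac12\bar w_i\,\mathrm{sign}\,z_i$. Then $[\Delta,u]=\frac12[\bar u,|u|]$. Wherever $\Delta$ is nonzero, $u$ vanishes. So $|\Delta|\le|\delta|$, and the last term is nonnegative. The result follows from $1+\varepsilon^2\le2$. $\square$

**2.4 Theorem** (Lower bound) There is a constant $c>0$ with the following property. For all sufficiently large $n$, every deterministic rule and every starting set, there is a strongly convex $f$ on $R^n$ with Lipschitz gradient such that, for $F=\nabla f$,

$$\gamma\ge1/4,\qquad\log\kappa\le n^2,$$

and the rule makes at least $cn^3/\log n$ pivots. This remains true if the rule is also told the values of $f$ at the points it visits.

**Proof** Let $n$ be so large that $40\log n\le n/10$. Put

$$T=\lfloor n/16\rfloor,\quad E=\Big\lfloor\frac n{160\log n}\Big\rfloor,\quad\theta=\frac1{8n},\quad\lambda_e=\theta^{(2T+5)e},\quad\tau=\theta^2\lambda_E^2 .$$

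At each set $B$ that the rule visits we give an *answer*. It consists of a vector $y$, which determines $u$ by (1.2), and a function value.

*Stages.* The run is divided into epochs $e=0,\dots,E-1$, and each epoch into stages $t=1,\dots,T+2$. Stage $t$ of epoch $e$ has *scale* $\sigma=\lambda_e\theta^t$. At any time each index is *open*, *temporary* or *permanent*, and those of the last two kinds carry a positive value. Initially all indices are open, and a running number $\varphi$ is 0.

A stage is specified by a sign $\eta$, a set $W$ of open indices, and a length $h\le|W|$. At its start, $W$ lies outside $B$ if $\eta=1$, and inside $B$ if $\eta=-1$. After $j<h$ pivots of the stage, we answer with the function value $\varphi-\eta j\sigma\tau/2$ and with

$$y_i=\begin{cases}\text{the value carried by }i&\text{if }i\text{ is temporary or permanent},\\-\sigma&\text{if }i\in W\text{ has not been pivoted in this stage},\\ \tau&\text{otherwise.}\end{cases}$$

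The rule must pivot on a new index of $W$. After $h$ pivots the stage ends. The last pivot index then becomes temporary with value $\sigma$, and $\varphi$ is replaced by $\varphi-\eta\sigma^2/2$. A stage with $h=0$ is skipped.

*Epochs.* In stages $1,\dots,T$ we take $h=T$. For $W$ we take the open indices inside $B$ or those outside $B$, whichever are more numerous.

After stage $T$ we choose a set $G_e$ of at most $40\log n$ open indices, and prescribe for each a status, inside or outside $B$, so that the following holds.

> $(*)$ Every answer of the epoch has a violated index in $G_e$ whose status in that answer is opposite to the prescribed one.

Stage $T+1$ takes as $W$ the indices of $G_e$ that must enter $B$, and stage $T+2$ takes those that must leave. In both, $h=|W|$. Their answers satisfy $(*)$ automatically. The indices of $G_e$ now have their prescribed status and become permanent with value $\lambda_e$. All other temporary indices become open again.

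We check that these choices are possible. At most $40E\log n\le n/4$ indices are ever permanent, and at most $T$ are temporary up to the end of stage $T$. So $|W|\ge11n/32$ in the first $T$ stages. Each of the $T^2$ answers in those stages has at least $11n/32-2T>n/5$ violated indices that are still open after stage $T$.

Choose $G_e$ greedily. While fewer than $n/10$ indices have been chosen, each answer that does not yet satisfy $(*)$ can be made to satisfy it by at least $n/10$ of the at most $2n$ available pairs (index, status). Some pair therefore serves at least $1/20$ of these answers. Since $T^2\le n^2/256$, none remains after $\lfloor40\log n\rfloor$ choices.

After the last epoch we give the final answer $\bar u$, with function value $\varphi$. Its permanent indices have the values they carry, and all others have $y_i=\lambda_E$. By then the rule has made at least $ET^2=\Omega(n^3/\log n)$ pivots. Also

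$$\log\kappa=(2T+5)E\log(8n)\le n^2 .$$

*Verification of (2.2).* Let $u$ be an answer in a stage of epoch $e$ with scale $\sigma$ and sign $\eta$. Let $u'$ be a later answer, or a vector $\bar u+\Delta$ as in Lemma 2.3. Let $D$ be $\eta$ times the difference between the function values of $u$ and $u'$, in that order.

Consider the indices whose status in $u'$ differs from that in $u$. Let $X$ be the sum of $y_iy'_i$ over those that have moved in the direction of the stage, which is into $B$ if $\eta=1$ and out of $B$ if $\eta=-1$. Let $Y$ be the sum over the others. For either sign, (2.2) is equivalent to

$$Y<D<-X. \tag{2.4}$$

If $u'$ comes $j$ pivots later in the same stage, then $Y=0$, $D=j\sigma\tau/2$ and $X=-j\sigma\tau$. So (2.4) holds.

Otherwise, since successive scales fall by a factor of at least $8n$ and $\tau\le\theta^2\sigma^2$, we have

$$|D-\sigma^2/2|\le\theta^2\sigma^2+n\tau\le\sigma^2/8 .$$

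It is then enough to find one term of $X$ that is at most $-\sigma^2$, and to show that every other term of $X$ and $Y$ is at most $\theta\sigma^2$. For this gives $X\le-7\sigma^2/8$ and $Y\le\sigma^2/8$.

Suppose first that $u'$ belongs to a later stage of the same epoch. The last pivot index of the stage of $u$ contributes $-\sigma^2$ to $X$. Any other index that has moved was open in $u$, and it has $|y_i|\le\sigma$ and $|y'_i|\le\theta\sigma$. This is what we need.

Suppose next that $u'$ comes after epoch $e$. Indices that were permanent in $u$ have not moved. For $i\in G_e$ we have $\lambda_e/2\le y'_i\le3\lambda_e/2$. If such an index has moved, then it was open in $u$, because an index of $G_e$ that becomes temporary already has its final status. Hence $y_i$ is $-\sigma$ or $\tau$.

By $(*)$, one index of $G_e$ contributes at most $-\sigma\lambda_e/2\le-\sigma^2$ to $X$. Each of the others contributes at most $3\tau/2\le\theta\sigma^2$. Any remaining index that has moved has $|y_i|\le\theta\lambda_e$ and $|y'_i|\le3\lambda_{e+1}/2$. Since $\sigma\ge\lambda_e\theta^{T+2}$, it contributes at most

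$$\tfrac32\theta^{2T+6}\lambda_e^2\le\tfrac32\theta^2\sigma^2\le\theta\sigma^2 .$$

This proves (2.4) in all cases. In particular $X+Y<0$, so no set $B$ received two answers.

Lemma 2.3 now supplies $f$, with $\gamma\ge1/4$. Basic points of $\nabla f$ are unique, so on this problem the rule receives exactly our answers and makes the same pivots. $\square$

Restarting the game behind a fixed index is the device of Schurr and Szabó [14] for unique sink orientations. Keeping many indices violated in order to repeat the game is in the spirit of [22], and an almost cubic query bound for such orientations appears in [21]. Those results allow jumps between arbitrary sets, but they concern abstract orientations and reveal only signs. Theorem 2.4 is restricted to pivots, but it concerns convex programs and reveals numerical values.

Theorems 1.2 and 2.4 together nearly determine the complexity of deterministic pivoting when $\gamma\ge1/4$ and $\log\kappa\le n^2$. On this class, for strictly monotone maps and for smooth strongly convex programs alike, the best worst-case number of pivots lies between constant multiples of $n^3/\log n$ and $n^3\log n$.

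A small case shows how a sweep turns a guess into a bound.

**2.5 Example** Minimize $\frac14(z_1+z_2)^4+\frac12\|z\|^2-2z_1-16z_2$ over $z\ge0$. Start at $B=\emptyset$ with the guess $p=(1,1;1,9)$.

(a) The basic point is $(0,0;-2,-16)$. The ratios are $1/2$ and $9/16$. So $v$ becomes $(1,1;0,1)$, and index 1 enters.

(b) The basic point is $(1,0;0,-15)$. Now $v$ becomes $(16/15,1;0,0)$, and index 2 enters.

(c) The sweep ends at $u=(-6,8;0,0)$, with $[p,u]=66$. The solution must satisfy $8\bar w_2\le6\bar w_1$, and the guess does not.

Three questions remain open here. The first is whether some rule solves all strictly monotone problems with a basic point for every $B$ in a number of pivots polynomial in $n$ alone. The second is whether the bound of Theorem 1.2 can be attained with polynomial work between pivots. The third is whether Theorem 1.4 is sharp, since Theorem 2.4 gives no control of $L/\mu$.
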